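# THE LAVRENTIEV GAP AT TYPICAL INITIAL STATES IN IMPULSIVE MINIMUM TIME PROBLEMS WITH GEVREY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time problem for a nonlinear system with an ordinary control $v$ and an impulsive control $u$, which takes values in a closed set $U$ and has total variation at most $K$. We ask whether regular and impulsive controls give the same minimum time at typical initial states, when no controllability, normality or rank condition is assumed. We prove that they do, on a residual set and for each $K>0$, if the vector fields are Gevrey of order 2, $U$ is convex, and the closed target is a countable union of smooth manifolds. The same holds for nonconvex $U$, if paths in $U$ can be pushed into its interior and the target lies over that interior. In this wider class the order 2 is sharp: there is a system, Gevrey of every order $s>2$, with an infinite gap at almost every point of an open set. For convex $U$ we construct such a system of every order $s>4$; the range $2<s\le4$ remains open. The main tool is a Sard theorem for trajectories that are singular to infinite order.

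## 1. Introduction

We are concerned with steering the state $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ of the system

$$\dot x=f(x,u,v)+\sum_{i=1}^m g_i(x,u,v)\,\dot u_i \tag{1}$$

to a closed target $\mathcal S$ in least time, under the constraints

$$u(t)\in U,\qquad v(t)\in V,\qquad \operatorname{Var}(u)\le K. \tag{2}$$

Minimizing over *regular* controls, for which $u$ is absolutely continuous, gives a value $T_{ac}(z,K)$. Allowing jumps, by means of graph completions [4, 20], gives a value $T(z,K)\le T_{ac}(z,K)$. Motta [17] showed that several notions of impulsive solution lead to this same $T$ and, under convexity and transversality assumptions, characterized it by a Hamilton–Jacobi equation. When only regular controls can be implemented, this theory is useful to the extent that there is no *Lavrentiev gap*, that is, $T=T_{ac}$.

Two examples in [17] exhibit a gap at special initial states, one due to lack of controllability and one to shortage of variation. The same paper excludes gaps under local controllability to the target, and observes that this hypothesis is far from necessary. We ask whether, with no such hypothesis, gaps are at least exceptional. The answer depends on the regularity of $f$ and $g_i$, and it changes strictly between the analytic and the $C^\infty$ class.

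The two main results are stated in Section 2. In Theorem 2.1 and Corollary 2.2 the fields are Gevrey of order 2, a class that contains partitions of unity. The target is a countable union of smooth images, and $U$ is convex or satisfies an inner approximation condition. We show that for each $K>0$ there is no gap on a residual set of initial states. Moreover, at a generic state only shortage of variation can cause a gap, and only for countably many $K$. Theorem 2.3 shows that for less regular fields $T$ may be finite and smooth on an open set, while $T_{ac}=+\infty$ at almost all of its points. This happens, with a point target, for every Gevrey order $s>2$ if $U$ may be nonconvex, and for every $s>4$ with $U$ convex.

Section 3 contains the main step, a Sard theorem, from which Theorem 2.1 is derived in Section 4. The order 2 comes from the bound on the variation. At resolution $\varepsilon$, curves of bounded length fall into about $e^{C/\varepsilon}$ classes. On the other hand, a function of Gevrey order $s$ which is flat at a point is at most $\exp(-c\,\varepsilon^{-1/(s-1)})$ at distance $\varepsilon$ from it. The two rates balance at $s=2$. Section 5 is devoted to counterexamples. It also shows that Corollary 2.2 fails for arbitrary compact targets and that, for nonconvex $U$, "residual" cannot be replaced by "of full measure".

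Let us comment on related work. Following Warga [26], the absence of a gap has been deduced from normality of an extended minimizer in [21, 24, 6], and from higher order normality in [18, 19]. Controllability conditions are used in [1, 17], and [29] treats genericity with respect to the integrand. For analytic or bracket generating systems, the density of interior points in reachable sets is classical [25, 13]; see [7] for locally controllable $C^1$ systems. The analytic theory rests on Nagano's theorem [22], which fails in every Gevrey class of order $s>1$. Nor can one discard the endpoints of all singular trajectories: Lerario, Rizzi and Tiberio [16] have shown that they may fill the state space, even for smooth bracket generating systems.

Our proofs borrow several ideas. Weighing the entropy of an infinite dimensional domain against a quantitative Sard estimate is Yomdin's method [27, 28], developed further in [15]. The use of finitely generated modules of vector fields goes back to Hermann [9]. Lemma 3.3 adapts the Grauert–Hironaka division [8]; see [5] for the algebra of Gevrey series. The counterexamples use binary expansions as Kupka [14] and [16] do, together with a cut-off mechanism in the spirit of the rank one surjections of Kaufman [11] and Bates [3].

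### 1.1. Notation and preliminaries

Lengths, variations and $|w|$ below are Euclidean; in the other estimates we use the maximum norm. The flow of a vector field $Z$ is $e^{\tau Z}$, and $\Phi^*Z=(D\Phi)^{-1}(Z\circ\Phi)$.

A smooth map $h$ is of class $G^s$ if $|\partial^\alpha h|\le C^{|\alpha|+1}|\alpha|!^{\,s}$ on each compact set. There are cut-off functions belonging to all the classes $G^s$, $s>1$ [10, Thm. 1.3.5]. For a smooth map $h$, a formal series $a=\sum a_\alpha x^\alpha$ and $r>0$, set

$$[h]_r=\sum_{|\alpha|\ge1}\frac{\|\partial^\alpha h\|_\infty\, r^{|\alpha|}}{\alpha!\,|\alpha|!},\qquad \|a\|_r=\sum_\alpha\frac{|a_\alpha|\,r^{|\alpha|}}{|\alpha|!}.$$

Both $\|\cdot\|_\infty+[\cdot]_r$ and $\|\cdot\|_r$ are submultiplicative, and $[\partial^\beta h]_{r/2}\le C_{\beta,r}[h]_r$. A family of maps is *$G^2$-bounded* if $[\cdot]_r$ is bounded on it for some $r$. We write $h^{(\nu)}$ for the Taylor polynomial of degree $\nu$ at the origin. The following facts are standard (cf. [12]).

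**Lemma 1.1.** *(i) $[h\circ k]_r\le[h]_{[k]_r}$.*

*(ii) The flows on $[0,1]$ of measurable time-dependent fields with values in a $G^2$-bounded family form a $G^2$-bounded family, and so do their inverses.*

*(iii) Let $(2\nu+1)|x|\le r/2$. Then $|h(x)-h^{(\nu)}(x)|\le2^{-\nu}[h]_r$. A polynomial $a$ of degree at most $2\nu$ satisfies $|a(x)-a(0)|\le\|a\|_r|x|/r$, and also $|a(x)|\le2^{-\nu}\|a\|_r$ if $a^{(\nu)}=0$.*

*Proof.* Part (i) follows from the Faà di Bruno formula, since $j!\,k_1!\cdots k_j!\le(k_1+\dots+k_j)!$ for positive integers $k_i$. If $[Y_t]_{r_0}\le C$, then by (i) the flow satisfies $[\Phi_t]_r\le[\mathrm{id}]_r+(C/r_0)\int_0^t[\Phi_{t'}]_r\,dt'$ as long as $[\Phi_t]_r\le r_0$. The same holds for the sums truncated at any order. Gronwall's lemma, applied to these with $r$ small, gives (ii). For (iii), use Taylor's formula and note that $j!(|x|/r)^j$ at least halves at each step up to $j=2\nu+1$. □

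We also need the following case of Yomdin's quantitative Sard theorem ([27], [28, Ch. 9]).

**Theorem 1.2.** *Let $P$ be a $C^\infty$ map from a neighborhood of a closed ball $B\subset\mathbb R^d$ to $\mathbb R^N$, $d\ge N$. Let $B_\gamma\subset B$ be the set where the $N$-th singular value of $DP$ is at most $\gamma\in(0,1)$. For each $k\ge2$, $P(B_\gamma)$ is covered by $C_k\gamma^{1-N-d/k}$ balls of radius $\gamma$. In particular, its $\gamma$-neighborhood has measure $O(\gamma^{1/2})$.*

## 2. The minimum time functions and the main results

Set $N=n+m$ and let $D$ be the interior of $U$. We consider the following hypotheses.

**(H0)** $V$ is compact. The maps $f,g_i:\mathbb R^N\times V\to\mathbb R^n$ are continuous, locally Lipschitz in $z$ uniformly in $v$, and bounded by $M(1+|z|)$ on $\mathbb R^n\times U\times V$.

**(G$_s$)** $f$ and $g_i$ are of class $G^s$ in $z$, with constants independent of $v$.

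**(HS)** $\mathcal S\subset\mathbb R^n\times U$ is closed, and is the union of the images of countably many $C^\infty$ maps $\sigma_j:\mathbb R^{p_j}\to\mathbb R^N$, $p_j\ge0$.

**(HU)** $U$ is closed, and every Lipschitz path in $U$ is the uniform limit of Lipschitz paths in $D$ whose lengths tend to its length. Moreover, either $U$ is convex or $\mathcal S\subset\mathbb R^n\times D$.

Points, smooth closed domains and closed semialgebraic sets satisfy (HS). Every closed convex set with nonempty interior satisfies (HU). A convex $U$ with empty interior, as allowed in [17], is covered by replacing $\mathbb R^m$ with its affine hull.

It is convenient to run trajectories backward from the target. For $a=(w_0,w,v)\in\mathbb R_+\times\mathbb R^m\times V$ put

$$X_a(z)=-\Big(f(z,v)w_0+\sum_{i=1}^m g_i(z,v)w_i,\ w\Big).$$

A *space-time control* is a bounded measurable map $a(\cdot)$ on $[0,1]$. It is *admissible for* $(z,K)$ if $\int_0^1|w|\le K$ and the equation $\xi'=X_{a(t)}(\xi)$ has a solution in $\mathbb R^n\times U$ with $\xi(0)\in\mathcal S$ and $\xi(1)=z$.

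Then $T(z,K)$ is the infimum of $\int_0^1w_0$ over admissible controls, and $T_{ac}(z,K)$ is the infimum over those with $w_0>0$ a.e. By rate independence, these are the functions of [17, Sect. 2]. Let $T_{el}$ be the infimum over *elementary* admissible controls, namely step functions with $w_0>0$. They correspond to piecewise affine $u$ and piecewise constant $v$. Finally, let $T_*$ be the lower semicontinuous envelope of $T$ in $(z,K)$. Thus

$$T_*\le T\le T_{ac}\le T_{el}.$$

**Theorem 2.1.** *Assume (H0), (G$_2$), (HS), (HU). There is a Lebesgue null set $\mathcal N$ with the following property. If $z\in(\mathbb R^n\times U)\setminus\mathcal N$, $K>0$ and $\lambda>T_*(z,K)$, then $z$ lies in the closure of the interior of $\{T_{el}(\cdot,K)<\lambda\}$.*

**Corollary 2.2.** *Under the same hypotheses:*

*(i) for each $K>0$, one has $T_*=T=T_{ac}=T_{el}$ at $(z,K)$ for all $z$ in a residual subset of $\mathbb R^n\times U$;*

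*(ii) for $z$ in a residual set independent of $K$, one has $T_{el}(z,K')\le T_*(z,K)$ whenever $K'>K>0$, so that the four functions agree at $(z,K)$ for all but countably many $K$;*

*(iii) for a.e. $z$ and all $K>0$, $\ T_*(z,K)=\operatorname*{ess\,lim\,inf}_{z'\to z}T_{ac}(z',K)$.*

**Theorem 2.3.** *In each case below there are a system satisfying (H0) and (HU), whose target is one point, a nonempty open set $O\subset\mathbb R^n\times U$, and a nondegenerate interval of bounds $K$, such that $T(\cdot,K)$ is finite and affine on $O$, while $T_{ac}(\cdot,K)=+\infty$ on $O$ outside countably many hyperplanes:*

*(i) $n=3$, $U\subset\mathbb R^2$ is compact and nonconvex, and (G$_s$) holds for all $s>2$;*

*(ii) $n=5$, $U\subset\mathbb R^3$ is compact and convex, and (G$_s$) holds for all $s>4$;*

*(iii) $n=5$, $U=[-1,1]$, and the data are $C^\infty$.*

The proofs are postponed to Sections 4 and 5.

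**Remark 1.** Under (H0), (HS) and (HU), the conclusion of Corollary 2.2(i) therefore holds for all $G^s$ systems *if and only if* $s\le2$. If only convex sets $U$ are admitted, we prove that the critical order lies in $[2,4]$, but we do not determine it.

**Remark 2.** The systems in (ii) and (iii) satisfy all the hypotheses of [17, Thm. 5.2]. Hence the minimum time obtained from the Hamilton–Jacobi equation can be smooth on an open set and differ from $T_{ac}$ at almost every point of it.

## 3. A Sard theorem for degenerate processes

In this section $\sigma:\mathbb R^p\to\mathbb R^N$ is a $C^\infty$ map, and $\mathcal X$ is a $G^2$-bounded family of vector fields supported in a fixed ball. The closed convex hull $\mathcal K$ of $\mathcal X\cup(-\mathcal X)$ in $C^\infty$ is compact and $G^2$-bounded.

A *process* is a pair $\omega=(\theta,Y)$, where $\theta\in\mathbb R^p$ and $Y:[0,1]\to\mathcal K$ is measurable. If $\Phi_t$ is the flow of $Y$, the endpoint of $\omega$ is $E(\omega)=\Phi_1(\sigma(\theta))$.

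A *word* is a finite, possibly empty, list $(t^1,X^1),\dots,(t^k,X^k)$ with $0<t^1\le\dots\le t^k<1$ and $X^j\in\mathcal X$. Given $\omega$, it defines the map

$$A(\theta',\tau)=e^{\tau_kZ_k}\circ\dots\circ e^{\tau_1Z_1}(\sigma(\theta')),\qquad Z_j=\Phi_{t^j}^*X^j. \tag{3}$$

Thus $\Phi_1(A(\theta',\tau))$ is the point reached from $\sigma(\theta')$ when an arc of $X^j$ of duration $\tau_j$ is inserted at each time $t^j$. The *formal rank* of a smooth map at a point is the largest order of a minor of its Jacobian matrix whose Taylor series at that point is nonzero.

**Definition 3.1.** A process is *degenerate* if, for every word, the map (3) has formal rank less than $N$ at $(\theta,0)$.

**Theorem 3.2.** *The endpoints of the degenerate processes form a Lebesgue null set.*

### 3.1. Two lemmas

**Lemma 3.3 (Division).** *Let $b_1,\dots,b_l\in\mathbb R[[x]]^N$ have finite norm $\|\cdot\|_{r_0}$, and let $\mathfrak n$ be the module they generate. There is a linear map $\mathcal D:\mathfrak n\to\mathbb R[[x]]^l$ such that $h=\sum_j(\mathcal Dh)_jb_j$ and each coefficient of $\mathcal Dh$ depends on finitely many coefficients of $h$. Moreover, for every $r>0$ there are $r',C>0$ with $\|\mathcal Dh\|_{r'}\le C\|h\|_r$.*

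*Proof.* Fix rationally independent positive numbers $\lambda_k,\mu_i$. Order the monomials $x^\alpha e_i$ first by degree, then by $L(\alpha,i)=\lambda\cdot\alpha+\mu_i$, and let $\operatorname{in}(h)$ be the least monomial of $h\ne0$. By Dickson's lemma there are $c_1,\dots,c_q\in\mathfrak n$, with initial coefficient 1, such that every $\operatorname{in}(h)$, $h\in\mathfrak n\setminus\{0\}$, is a multiple of some $\operatorname{in}(c_j)$. Truncating at a high degree the coefficients that express $c_j$ through the $b_i$, we may assume that these coefficients are polynomials.

For each monomial $M$ which is such a multiple, choose one representation $M=x^\gamma\operatorname{in}(c_j)$, and set $QM=x^\gamma e_j$ and $RM=M-x^\gamma c_j$. On the other monomials set $Q=R=0$. Since $RM$ contains only monomials larger than $M$, the sum $\tilde h=\sum_{k\ge0}R^kh$ is defined coefficientwise. For $h\in\mathfrak n$, the series $h-\sum_j(Q\tilde h)_jc_j$ belongs to $\mathfrak n$ and contains no multiple of any $\operatorname{in}(c_j)$, so it vanishes. Writing the $c_j$ in terms of the $b_i$ defines $\mathcal D$.

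Now give $x^\alpha e_i$ the weight $e^{-\Lambda L(\alpha,i)}r^{|\alpha|}/|\alpha|!$. For $\Lambda$ large, the terms of $RM$ of the same degree as $M$ have total weight at most a quarter of that of $M$. The same holds for the terms of higher degree once $r$ is small, uniformly in $\gamma$, because $(|\gamma|+d)!/(|\gamma|+d')!\le d!/d'!$ for $d'>d$. So $R$ has norm at most $1/2$ in the weighted $\ell^1$ norm, and $\|\tilde h\|_{\kappa r}\le C\|h\|_r$ for some $\kappa>0$. Finally, $\|Q\tilde h\|_{\kappa r/2}\le C\|\tilde h\|_{\kappa r}$. □

**Lemma 3.4 (Entropy).** *Given $d,M,b>0$, there is $\eta>0$ such that, for all small $\varepsilon$, the $M$-Lipschitz paths $\gamma:[0,1]\to\mathbb R^d$ with $|\gamma(0)|+\operatorname{Var}(\gamma)\le\eta$ can be divided into at most $e^{b/\varepsilon}$ classes of uniform diameter at most $\varepsilon$.*

*Proof.* It suffices to treat $d=1$. Let $\delta=\varepsilon/(2M+4)$ and $k_0=\lfloor\gamma(0)/\delta\rfloor$. For $1\le i\le1/\delta$, put $k_i=k_{i-1}$ if $|\gamma(i\delta)/\delta-k_{i-1}|\le2$, and reset $k_i=\lfloor\gamma(i\delta)/\delta\rfloor$ otherwise. Paths with the same sequence $(k_i)$ are within $\varepsilon$ of each other.

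From one reset to the next, $\gamma/\delta$ changes by more than 1, and $k_i$ by at most twice as much. Hence $\sum|k_i-k_{i-1}|\le2\eta/\delta$. Since $\sum_{k\in\mathbb Z}\eta^{|k|}=\frac{1+\eta}{1-\eta}$, the number of sequences is at most

$$O(1/\delta)\,\Big(\eta^{-2\eta}\,\frac{1+\eta}{1-\eta}\Big)^{1/\delta}.$$

The expression in parentheses tends to 1 as $\eta\to0$. □

### 3.2. A finite dimensional model

Fix a degenerate process $\omega=(\theta,Y)$, and take $\sigma(\theta)$ as the origin of $\mathbb R^N$.

**Proposition 3.5.** *There are times $0=t_0<\dots<t_q=1$ and maps $G_i(\tau^i,z)$, each a finite composition of flows of compactly supported $G^2$ fields whose durations are the components of $\tau^i$, such that:*

*(a) if $t_{i-1}<t<t_i$ and $X\in\mathcal K$, the Taylor series of $(\Phi_t^*X)\circ G_i$ at $(0,0)$ lies in the module generated by the columns of $D_{\tau^i}G_i$;*

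*(b) if $P_0=\sigma$ and $P_i(\theta',\tau^1,\dots,\tau^i)=G_i(\tau^i,P_{i-1})$, then $P:=P_q$ has formal rank less than $N$ at $(\theta,0)$.*

*Proof. Step 1.* For $t\in(0,1]$, let $j(t)$ be the largest formal rank of a word with all times less than $t$. This function is integer valued, nondecreasing and left continuous. So it is constant on the intervals $(t_{i-1},t_i]$ of a finite partition.

Let $\mathfrak g_i$ be the Lie algebra generated by the fields $\Phi_t^*X$ with $t_{i-1}<t<t_i$ and $X\in\mathcal X$. Let $\mathfrak m_i\subset\mathbb R[[z]]^N$ be the module generated by the Taylor series of its elements. Since $\mathbb R[[z]]$ is Noetherian, $\mathfrak m_i$ is generated by finitely many $W_1,\dots,W_l\in\mathfrak g_i$, which depend on $i$. Define

$$G_i(\tau,z)=e^{\tau_lW_l}\circ\dots\circ e^{\tau_1W_1}(z).$$

*Step 2.* Formally, $\partial_{\tau_k}G_i=\big(e^{-\tau_l\operatorname{ad}W_l}\cdots e^{-\tau_{k+1}\operatorname{ad}W_{k+1}}W_k\big)\circ G_i$. The coefficient of each power of $\tau$ in the parentheses lies in $\mathfrak m_i$. Hence $\partial_{\tau_k}G_i=\sum_{k'}B_{kk'}\,W_{k'}\circ G_i$ for a matrix of series $B$ equal to the identity at $\tau=0$. As $B$ is invertible, $Z\circ G_i$ is a combination of the columns of $D_\tau G_i$ for every $Z\in\mathfrak m_i$.

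By Krull's intersection theorem, $\mathfrak m_i$ is closed under coefficientwise limits. So it contains the series of $\Phi_t^*X$ for all $X\in\mathcal K$ and $t_{i-1}<t<t_i$. This proves (a).

*Step 3.* The fields $W_1,\dots,W_l$ involve finitely many times, all larger than some $t_i'\in(t_{i-1},t_i)$. Adding letters to a word cannot lower its formal rank, because the old map is a restriction of the new one. We can therefore choose words, each containing the previous one, such that the $i$-th has times less than $t_i'$ and its map $A_i$ has formal rank $j(t_i')=j(t_i)$. Put $A_0=\sigma$.

Let $I_i$ be the space of formal differential forms $\Omega$ at $0\in\mathbb R^N$ with $A_i^*\Omega=0$. It is stable under $d$, and $I_i\subset I_{i-1}$.

Let $Z=\Phi_t^*X$ with $t_i'<t<t_i$ and $X\in\mathcal X$. Appending $(t,X)$ to the $i$-th word does not raise its formal rank. So $Z\circ A_i$ is a combination of the columns of $DA_i$ over the field of fractions: $\delta\cdot Z\circ A_i=DA_i\,\xi$, for a series $\delta\neq0$ and a formal field $\xi$. For $\Omega\in I_i$ we get

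$$\delta\,A_i^*(\iota_Z\Omega)=\iota_\xi A_i^*\Omega=0.$$

Thus $I_i$ is stable under $\iota_Z$. The identities $L_Z=d\iota_Z+\iota_Zd$ and $\iota_{[Z,Z']}=[L_Z,\iota_{Z'}]$ show that it is stable under all $\iota_{W_k}$ and $L_{W_k}$.

*Step 4.* The pull-back of a form $\Omega$ by $(\tau,z)\mapsto e^{\tau W}(z)$ is

$$\sum_{k\ge0}\frac{\tau^k}{k!}\big(L_W^k\Omega+d\tau\wedge L_W^k\iota_W\Omega\big).$$

By Step 3, if a formal map annihilates $I_i$, so does its composition with the flow of any $W_k$. Since $I_i\subset I_{i-1}$, induction gives $P_i^*I_i=0$ for all $i$. Degeneracy implies that $dz_1\wedge\dots\wedge dz_N\in I_q$, and (b) follows. □

### 3.3. The local estimate

For any process $\omega=(\theta,Y)$ and $k\ge1$, consider the path of jets

$$J_k\omega(t)=\big(\partial^\alpha\Phi_t(\sigma(\theta))\big)_{|\alpha|\le k}.$$

It is Lipschitz, with a constant independent of $\omega$. Let $\mathcal B(\omega;k,\kappa,\varepsilon)$ be the set of processes $\omega'=(\theta',Y')$ with

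$$|\theta'-\theta|\le e^{-\kappa/\varepsilon},\qquad\|J_k\omega'-J_k\omega\|_\infty\le\varepsilon.$$

**Proposition 3.6.** *If $\omega$ is degenerate, there are $k\ge1$ and $c>0$ such that, for every $\kappa>0$, the set $E(\mathcal B(\omega;k,\kappa,\varepsilon))$ has outer measure at most $e^{-c/\varepsilon}$ for all sufficiently small $\varepsilon$.*

*Proof.* We use the notation of Proposition 3.5. Positive constants $c,C$ may depend on $\omega$, but not on $\omega'$, $\kappa$ or $\varepsilon$. By Lemma 1.1 the maps $G_i$ are of class $G^2$, and the fields $\Phi_t^*X$, $X\in\mathcal K$, form a $G^2$-bounded family.

Let $\mathcal D_i$ be given by Lemma 3.3 for the columns of $D_{\tau^i}G_i$. Choose $k$ so that, for each $i$, the constant term of $\mathcal D_ih$ depends only on the $k$-jet of $h$. Let $\omega'\in\mathcal B(\omega;k,\kappa,\varepsilon)$ have flow $\Phi'_t$, with $\varepsilon$ so small that $e^{-\kappa/\varepsilon}\le\varepsilon$.

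*Step 1.* The map $\Psi_t=\Phi_t^{-1}\circ\Phi_t'$ is the flow of $Z_t=\Phi_t^*(Y'_t-Y_t)$. Write $j^k$ for the $k$-jet at $0$. Since $\sigma(\theta')=O(\varepsilon)$ and the flows have uniformly bounded derivatives of order up to $k+1$, we have $j^k(\Psi_t-\mathrm{id})=O(\varepsilon)$. Hence $\frac d{dt}j^k\Psi_t=j^k(Z_t\circ\Psi_t)=j^kZ_t+O(\varepsilon)$, and

$$\Big|\int_{t'}^{t''}j^kZ_t\,dt\Big|\le C\varepsilon\qquad\text{for all }t',t''\in[0,1]. \tag{4}$$

*Step 2.* We show by induction that there are $\tau^1,\dots,\tau^i=O(\varepsilon)$ with

$$\big|\Psi_{t_i}(\sigma(\theta'))-P_i(\theta',\tau^1,\dots,\tau^i)\big|\le Ce^{-c/\varepsilon}. \tag{5}$$

This is trivial for $i=0$. Assume it for $i-1$, and put $y=P_{i-1}(\theta',\tau^1,\dots,\tau^{i-1})$, so that $|y|\le C_1\varepsilon$. For $t_{i-1}<t<t_i$ let $a_t=\mathcal D_i(Z_t\circ G_i)$. Then

$$Z_t\circ G_i=D_\tau G_i\;a_t\quad\text{as formal series},\qquad\|a_t\|_r\le C, \tag{6}$$

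for a fixed $r>0$. We take $r$ so small that $[Z_t\circ G_i]_r$ and $[D_\tau G_i]_r$, computed near the origin, are also bounded. The constant term $a_t(0)$ is a fixed linear function of $j^kZ_t$, so its integrals are $O(\varepsilon)$ by (4).

Solve

$$\tau'=a_t^{(\nu)}(\tau,y),\qquad\tau(t_{i-1})=0.$$

As long as $(2\nu+1)|(\tau,y)|\le r/2$, Lemma 1.1(iii) gives $|a_t^{(\nu)}(\tau,y)-a_t(0)|\le C|(\tau,y)|$. Gronwall's lemma then yields $|\tau|\le C_2\varepsilon$, with $C_2$ independent of $\nu$. Let $\nu$ be the largest integer with $(2\nu+1)(C_1+C_2+1)\varepsilon\le r/2$. Then $\nu\ge c/\varepsilon$, and the bound on $\tau$ holds on all of $[t_{i-1},t_i]$.

By (6), the polynomial $(Z_t\circ G_i)^{(\nu)}-(D_\tau G_i)^{(\nu)}a_t^{(\nu)}$ has bounded norm, degree at most $2\nu$, and no term of degree at most $\nu$. Applying Lemma 1.1(iii) to it and to the two Taylor remainders, we find

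$$\frac d{dt}G_i(\tau(t),y)=Z_t\big(G_i(\tau(t),y)\big)+O(2^{-\nu}).$$

Since $G_i(0,y)=y$, Gronwall's lemma gives (5) with $\tau^i=\tau(t_i)$.

*Step 3.* Adding dummy variables, assume that $P$ has at least $N$ arguments. Let $\Delta(\theta',\tau)$ be a minor of $DP$ of order $N$. For each $\beta$, the function $\partial_{\theta'}^\beta\Delta(\theta,\cdot)$ is a linear combination of products of derivatives of the composition of the $G_i$. So its seminorm $[\cdot]_r$ near $0$ is finite for some $r$ *independent of* $\beta$. Its Taylor series vanishes by Proposition 3.5(b). By Lemma 1.1(iii) it is at most $C_\beta e^{-c/\varepsilon}$ for $|\tau|\le C\varepsilon$, with $c$ independent of $\beta$.

Expanding in $\theta'-\theta$ to an order larger than $c/\kappa$, we obtain

$$|\Delta(\theta',\tau)|\le C_\kappa e^{-c/\varepsilon}\qquad\text{for }|\theta'-\theta|\le e^{-\kappa/\varepsilon},\ |\tau|\le C\varepsilon.$$

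Decrease $c$, independently of $\kappa$, and put $\gamma=e^{-c/\varepsilon}$. For small $\varepsilon$, the $N$-th singular value of $DP$ is at most $\gamma$ on this set. By (5), $\Phi_1^{-1}(E(\omega'))$ is within $\gamma$ of its image under $P$. Theorem 1.2 and the Lipschitz continuity of $\Phi_1$ conclude the proof. □

### 3.4. Proof of Theorem 3.2

For positive integers $k,l,i$, put $\kappa=1/(4l(p+1))$. Let $\Omega_{kli}$ be the set of degenerate $\omega$ with $|\theta|\le i$ for which $E(\mathcal B(\omega;k,\kappa,\varepsilon))$ has outer measure at most $e^{-1/(l\varepsilon)}$ whenever $\varepsilon<1/i$. By Proposition 3.6, these sets exhaust the degenerate processes.

Fix $k,l,i$. Take $\eta$ from Lemma 3.4, with $b=1/(4l)$ and $M$ twice the Lipschitz constant of the paths $J_k\omega$. Since $W^{1,1}$ is separable, $\Omega_{kli}$ is a countable union of sets $\Omega'$, on each of which $J_k\omega$ stays within $W^{1,1}$-distance $\eta$ of a fixed path $J_k\bar\omega$.

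By Lemma 3.4 and a subdivision of $\{|\theta|\le i\}$, for small $\varepsilon$ such a set $\Omega'$ splits into at most $Ce^{(b+p\kappa)/\varepsilon}\le Ce^{1/(2l\varepsilon)}$ classes. Each class is contained in $\mathcal B(\omega;k,\kappa,\varepsilon)$ for any of its members $\omega$. So $E(\Omega')$ has outer measure at most $Ce^{-1/(2l\varepsilon)}$. Letting $\varepsilon\to0$, we see that it is null. □

## 4. Generic absence of the gap

*Proof of Theorem 2.1.* For each positive integer $R$, let $\rho_R$ be a $G^2$ cut-off equal to 1 on the ball of radius $R$, and set

$$\mathcal X_R=\{\rho_RX_a:\ w_0>0,\ w_0+|w|\le R,\ v\in V\}.$$

Let $\mathcal N$ be the union of the null sets given by Theorem 3.2 for all pairs $(\sigma_j,\mathcal X_R)$. Fix $z\notin\mathcal N$, $K>0$ and $\lambda>T_*(z,K)$.

We use a standard continuity property. Suppose that, for every $k$, $\int_0^1\|Y^h\|_{C^k}$ is bounded and $\int_0^tY^h\to\int_0^tY$ in $C^k$, uniformly in $t$. Then the flows converge in every $C^k$, uniformly in $t$. Indeed, integration by parts and Gronwall's lemma give convergence in $C^0$, and interpolation gives the rest.

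*Step 1.* There are $(z_h,K_h)\to(z,K)$ and controls $a_h$, admissible for $(z_h,K_h)$, with times at most some $\lambda'<\lambda$. Reparametrize each so that $w_0+|w|$ is constant. By (H0), we can choose $R$ so that these constants and the trajectories are bounded by $R-1$.

Put $Y^h=\rho_RX_{a_h}$. Along a subsequence, the starting points converge to a point $\sigma_j(\theta)=(\bar x,\bar u)\in\mathcal S$. Since the hull $\mathcal K$ of $\pm\mathcal X_R$ is compact and convex, we may also assume that $\int_0^tY^h\to\int_0^tY$ for a measurable $Y$ with values in $\mathcal K$. The process $(\theta,Y)$ ends at $z\notin\mathcal N$. Therefore some word has formal rank $N$ for it. Fix this word.

*Step 2.* We modify each $a_h$ in four stages.

1. Approximate $v$ in measure by a step function, and $w_0$ in $L^1$ by a positive step function.
2. Using (HU), replace the path of $u$ by a uniformly close, piecewise affine path in $D$ of nearly the same length.
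3. On a short initial interval, replace this path by a segment issuing from $\bar u$.
4. Stop the path if its length reaches $K-1/h$.

With sufficiently fine approximations, each stage changes $\int_0^tY^h$ by $o(1)$ in every $C^k$. At the second stage this holds because $v$ is already a step function. For large $h$ the new controls are elementary, with time less than $\lambda$ and variation less than $K$. Their flows $\Phi^h_t$ still converge to the flow $\Phi_t$ of $Y$.

Fix a large $h$. For $\theta'$ near $\theta$, the trajectory from $\sigma_j(\theta')$ stays where $\rho_R=1$, and its $u$-component is a small translate of the path just built. It lies in $D$ at all positive times. This needs checking only on the initial segment. If $U$ is convex, that segment joins a point of $U$ to a point of $D$. Otherwise it lies near $\bar u\in D$.

*Step 3.* Let $A_h$ be the map (3) for our word and the flow $\Phi^h$. Since $A_h\to A$ in $C^\infty$, for large $h$ some minor of order $N$ of $DA_h$ has a nonzero Taylor series at $(\theta,0)$. So this minor is nonzero at points $(\theta',\tau)$ arbitrarily near $(\theta,0)$ with all $\tau_i>0$.

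Near such a point, $\Phi_1^h\circ A_h$ is an open map. Its values are endpoints of trajectories obtained by inserting short arcs with $w_0>0$. By Step 2 these trajectories satisfy $u\in U$, and their controls are elementary, with time less than $\lambda$ and variation less than $K$. Hence $\Phi_1^h(\sigma_j(\theta))$ lies in the closure of the interior of $\{T_{el}(\cdot,K)<\lambda\}$. So does its limit $z$. □

*Proof of Corollary 2.2.* Fix $K>0$ and rationals $\lambda'<\lambda$. The set

$$\{T_*(\cdot,K)\le\lambda'\}\setminus\operatorname{int}\{T_{el}(\cdot,K)<\lambda\}$$

is closed. By Theorem 2.1 it contains no open ball. Since $U=\overline D$, it is nowhere dense in $\mathbb R^n\times U$. Outside the union of these sets one has $T_{el}\le T_*$, which is (i).

Intersect the residual sets of (i) over rational bounds. For $z$ in this intersection and rational $K''\in(K,K')$,

$$T_{el}(z,K')\le T_{el}(z,K'')=T_*(z,K'')\le T_*(z,K).$$

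So the four functions agree at the continuity points of the monotone function $T_*(z,\cdot)$, which proves (ii). Statement (iii) follows from Theorem 2.1, the inequality $T_*\le T_{ac}$ and the lower semicontinuity of $T_*$. □

## 5. Gap phenomena on large sets

### 5.1. A common construction

Fix functions $\beta,\chi$ belonging to every $G^s$, $s>1$. We require $\beta>0$ on $(0,1)$, $\beta=0$ elsewhere, and $\int\beta=1$. We require $0\le\chi\le1$, with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

For $k\ge1$ let $\varepsilon_k=c/(k\log^2(k+1))$, with $c$ chosen so that $\sum8\varepsilon_k=1$. Put $p_k=4\varepsilon_k+8\sum_{i>k}\varepsilon_i$. The intervals $[p_k-4\varepsilon_k,p_k+4\varepsilon_k]$ tile $(0,1]$ from right to left. Define the *holes*

$$H_k=(p_k-3\varepsilon_k,\,p_k+3\varepsilon_k)\times(-3\varepsilon_k,\,3\varepsilon_k).$$

Say that $k$ is in *block* $j=j(k)$ if $2^j\le k<2^{j+1}$. Assign to $k$ the direction $e_1\in\mathbb R^2$ if $j$ is even, and $e_2$ if $j$ is odd. If $k$ is the $i$-th index with direction $e$, put $a_k=2^{-i}e$. Then $|a_k|\le2^{-k/4}$, and the sums $\sum d_ka_k$, $d\in\{0,1\}^{\mathbb N}$, fill $[0,1]^2$.

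Given positive numbers $\delta_j$ with $\delta_{j+1}\le\delta_j/2$, set

$$F(\tau,y,\ell)=\sum_{k\ge1}\frac{a_k}{\varepsilon_k}\,\beta\Big(\frac{\tau-p_k}{\varepsilon_k}\Big)\,\chi\Big(\frac y{\varepsilon_k}\Big)\,\chi\Big(\frac\ell{\delta_{j(k)}}\Big). \tag{7}$$

For every $s'>1$, the derivatives of order $\nu$ of the $k$-th term are bounded by

$$C^{\nu+1}\nu!^{s'}\,2^{-k/4}\varepsilon_k^{-1}\min(\varepsilon_k,\delta_{j(k)})^{-\nu}.$$

Moreover, $\sum_k2^{-k/4}k^{2+\gamma\nu}\le C^{\nu+1}\nu!^{\gamma}$ for each $\gamma>0$. We conclude that:

- if $\delta_{j(k)}\ge k^{-\gamma-o(1)}$ with $\gamma\ge1$, then $F\in G^s$ for all $s>1+\gamma$;
- if $\delta_{j(k)}\ge e^{-o(k)}$, then $F\in C^\infty$.

For $d\in\{0,1\}^{\mathbb N}$, let $y_d$ vanish outside $(0,1)$ and at the points $p_k\pm4\varepsilon_k$. Let it equal $3\varepsilon_k(1-2d_k)$ on $[p_k-3\varepsilon_k,p_k+3\varepsilon_k]$ and be affine in between. Then $y_d$ is 3-Lipschitz, has variation $3/4$, and its graph avoids the holes. Also,

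$$\int_0^1F(\tau,y_d(\tau),0)\,d\tau=\sum_kd_ka_k. \tag{8}$$

In the systems below, an impulsive control can keep $\ell=0$ while $F$ acts, and so generate any point of the square. A regular control forces $\ell>0$, which switches off all but finitely many terms of (7).

### 5.2. Proof of Theorem 2.3

*Case (i).* Take $\delta_j=\varepsilon_{2^{j+1}}$, so that $F\in G^s$ for all $s>2$. Let

$$U=\big([-12,12]\times[-1,1]\big)\setminus\bigcup_kH_k.$$

For $x=(\ell,\zeta)\in\mathbb R\times\mathbb R^2$ consider

$$\dot\ell=\beta(u_1+11)\,u_2\,\dot u_1-\beta(u_1-10),\qquad\dot\zeta=-F(u_1,u_2,\ell)\,\dot u_1,$$

with target $x=0$, $u=(23/2,0)$. Let $30\le K\le40$ and

$$O=\{|\ell|<1,\ \zeta\in(0,1)^2,\ -12<u_1<-11,\ |u_2|<1\}.$$

To check (HU), cut a Lipschitz path into $M$ arcs of equal duration. Take a square $Q$ centered at the origin, of side much less than $1/M$, whose boundary misses the closed holes. Move the endpoints lying in $Q$ to $\partial Q$, and reroute each arc along $\partial Q$ between its first and last visit to $Q$. For large $M$ the new path is uniformly close to the old one and is at most slightly longer. It lies in a polygon with finitely many holes, so it can be pushed into $D$.

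Given a point of $O$, choose $d$ with $\zeta=\sum d_ka_k$ and use $w_0=0$. Cross the strip $-11\le u_1\le-10$ at the height that brings $\ell$ to 0. Then follow the graph of $y_d$ up to $u_1=23/2$. This path has length less than 30, and by (8) it reaches the target. So $T(\cdot,K)=0$ on $O$.

Suppose now that a regular control reaches the target from a point of $O$. The net increase of $u_1$ exceeds 22 and $K\le40$, so $u_1$ never decreases by 9 or more. Hence $|u_1|<10$ between the first and the last time at which $u_1\in[0,1]$, and there $\ell$ has a constant value $\bar\ell$. Afterwards $u_1>1$, so that

$$\bar\ell=\int\beta(u_1-10)\,dt>0,$$

because $u_1$ is continuous and must cross $(10,11)$.

During each excursion into the strip $|u_1-p_k|<3\varepsilon_k$, the path stays above or below $H_k$, so $\chi(u_2/\varepsilon_k)$ is constantly 0 or 1. The initial value of $\zeta$ is therefore

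$$\sum_k n_k\,\chi(\bar\ell/\delta_{j(k)})\,a_k,\qquad n_k\in\mathbb Z.$$

This sum is finite, and $\chi(\bar\ell/\delta_j)\notin\{0,1\}$ for at most one block $j$. So one coordinate of $\zeta$ is a dyadic rational.

*Cases (ii) and (iii).* We first define a penalty $h(p,u)\ge0$, for $p=(\tau,y)\in\mathbb R^2$ and $u\in U$. Put $\Pi=[-1,2]\times[-1,1]$ and $\Pi_0=\Pi\setminus\bigcup H_k$. Let $H_k'$ be the closed square concentric with $H_k$ of half-side $2\varepsilon_k$.

In case (ii), let $U=\operatorname{conv}\{(p,p_1^2+p_2^2):p\in\Pi_0\}\subset\mathbb R^3$ and

$$h(\tau,y,u)=\rho(\tau,y)\,\big(u_3-2\tau u_1-2yu_2+\tau^2+y^2\big).$$

Here $\rho\ge0$ is a cut-off of all orders $s>1$, supported in $\Pi$ and equal to 1 on the holes. The second factor is affine in $u$, and its minimum over $U$ is the squared Euclidean distance from $(\tau,y)$ to $\Pi_0$. So $h\ge m_k:=\varepsilon_k^2$ on $H_k'$. Along the graph of $y_d$, $h$ vanishes for the Lipschitz control $u=(\tau,y_d,\tau^2+y_d^2)$, $-1\le\tau\le2$.

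In case (iii), let $U=[-1,1]$, $m_k=e^{-\sqrt k}$ and $h=\sum_km_k\,\rho\big((\tau-p_k)/\varepsilon_k,\,y/\varepsilon_k\big)$. Here $\rho\ge0$ is smooth, supported in $(-3,3)^2$ and equal to 1 on $[-2,2]^2$. Then $h$ is smooth, vanishes outside the holes, and is at least $m_k$ on $H_k'$.

In both cases let $\delta_j$ be the value of $m_k\varepsilon_k/3$ at $k=2^{j+1}$. Then $F\in G^s$ for all $s>4$ in case (ii), and $F\in C^\infty$ in case (iii). Take $V=[-3,3]$, $g_i=0$, and $x=(\tau,y,\ell,\zeta)\in\mathbb R^5$ with

$$\dot\tau=1,\qquad\dot y=v,\qquad\dot\zeta=-F(\tau,y,\ell),$$
$$\dot\ell=\beta(\tau+3)\,v-h(\tau,y,u)-\beta(\tau-2)\,u_1^2-\beta(\tau-3)\,(u_1-1)^2.$$

The target is $\tau=4$, $(y,\ell,\zeta)=0$, $u=u^*$, for a fixed $u^*\in D$. Let

$$O=\{-4<\tau<-3,\ |y|<1,\ |\ell|<1,\ \zeta\in(0,1)^2,\ u\in D\}.$$

From a point of $O$, use $v$ to bring $\ell$ to 0 while $\tau\in[-3,-2]$, and $y$ to 0 while $\tau\in[-2,-1]$. Then follow the graph of $y_d$, where $\zeta=\sum d_ka_k$, keeping $h=0$. Finally take $u_1=0$ on $(2,3)$, $u_1=1$ on $(3,4)$, and jump to $u^*$. By (8) the target is reached, with variation bounded by a constant $K_0$. So $T(\cdot,K)=4-\tau$ on $O$ for all $K\ge K_0$.

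Suppose that a regular control reaches the target from a point of $O$, and regard the trajectory as a function of $\tau$. Then $\ell$ is nonincreasing on $[0,4]$ and $\ell(4)=0$. A continuous $u_1$ cannot be 0 on $(2,3)$ and 1 on $(3,4)$, so $\ell(2)>0$. Put $I_k=[p_k,p_k+\varepsilon_k]$. There is thus a least $j$ such that $\ell>\delta_j/2$ at some point of some $I_k$ with $k$ in block $j$.

A block $j'>j$ acts earlier, when $\ell>\delta_{j'}$, and contributes nothing to $\zeta$.

If $k$ is in a block $j'<j$, then $\ell\le\delta_{j'}/2$ on $I_k$. It follows that $|y|>\varepsilon_k$ on $I_k$. Otherwise $(\tau,y)$ would stay in $H_k'$ for a further time $\varepsilon_k/3$, forcing $\ell\ge m_k\varepsilon_k/3\ge\delta_{j'}$. So the $k$-th term of (7) contributes exactly $0$ or $a_k$.

Block $j$ acts on one coordinate of $\zeta$ only. The initial value of the other coordinate is therefore a dyadic rational. □

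**Remark 3.** In Section 4, the Gevrey order enters only through Theorem 3.2. Case (i) thus shows that Theorem 3.2 also fails for every order $s>2$.

### 5.3. On the target and on the size of the exceptional set

In the next two examples (G$_s$) holds for all $s>1$. We write $e(\theta)=(\cos\theta,\sin\theta)$.

**Example 5.1** (Hypothesis (HS) cannot be dropped). Enumerate $\mathbb Q^2$ as $q_1,q_2,\dots$, and define the compact set

$$\Gamma=\{(\zeta,\theta)\in[0,1]^2\times[0,2\pi]:\ (q_i-\zeta)\cdot e(\theta)\le|q_i-\zeta|_2\cos2^{-i}\ \text{ for all }i\}.$$

For each $\zeta$ the excluded angles have measure at most 2, so $\Gamma$ projects onto $[0,1]^2$. With $U=[-1,1]$ and $V=[-7,7]$, consider

$$\dot\tau=1,\qquad\dot\theta=\beta(\tau)v,\qquad\dot\zeta=-\big(\beta(\tau-1)u^2+\beta(\tau-2)(u-1)^2\big)e(\theta),$$

and the target $\{\tau=3,\ (\zeta,\theta)\in\Gamma,\ u=0\}$.

Let $K\ge3$. On the open set where $-1<\tau<0$, $|\theta|<1/2$, $\zeta\in(0,1)^2$ and $|u|<1$, one has $T=3-\tau$: adjust $\theta$, then let $u$ jump from 0 to 1 at $\tau=2$. A regular control can succeed only if $\zeta$ lies in $\{\zeta'+te(\theta'):(\zeta',\theta')\in\Gamma,\ t>0\}$. This set is $\sigma$-compact and misses $\mathbb Q^2$, hence it is meager. So $T_{ac}=+\infty$ on a residual subset of the open set.

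**Example 5.2** (Under the hypotheses of Theorem 2.1, the gap set can have positive measure). By Nikodym's theorem [23], there is a set of full measure in $[0,1]^2$ through each point of which passes a line meeting the set only at that point. Inner regularity, measurable selection and Lusin's theorem give a compact, totally disconnected subset $Z$ of positive measure on which the direction $\theta(\zeta)\in[0,2\pi]$ of such a line is continuous. Let $\Gamma\subset\mathbb R^3$ be the graph of $\theta$.

Choose disjoint closed balls $B_i\subset(-7,7)^3\setminus\Gamma$, of radii $r_i\to0$, whose centers accumulate exactly on $\Gamma$. Let $U$ be the set of $(u_1,\hat u)\in[-301,102]\times[-7,7]^3$ such that $\hat u\in\Gamma\cup\bigcup B_i$ whenever $|u_1|<100$. For $x=(\zeta,\theta)\in\mathbb R^3$ consider

$$\dot x=\beta(u_1+300)\,(0,0,\hat u_3)\,\dot u_1-\beta(u_1+200)\,(e(\theta),0)-\beta(u_1)\,\hat u\,\dot u_1,$$

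with target $x=0$, $u=(101,0)$, and $K=500$.

To verify (HU), flatten onto the faces $|u_1|=100$ all but finitely many excursions of a path into the slab $|u_1|<100$. Move each remaining excursion that lies over $\Gamma$ to the center of a nearby $B_i$, adding short segments in the faces. The new path lies in a Lipschitz domain contained in $U$, and can be pushed into its interior.

Start with $\zeta\in Z$, $|\theta|<1/2$ and $u_1<-300$. One impulse, which sets the angle to $\theta(\zeta)$ and crosses the slab at $\hat u=(\zeta,\theta(\zeta))$, reaches the target with variation less than 500. So $T=0$.

Along any admissible control, $u_1$ never decreases by 99 or more. Hence the three terms of the dynamics act one after the other, and the last acts within a single component of $\Gamma\cup\bigcup B_i$. For a regular control it follows that $(\zeta-te(\theta'),\theta')$, for some $t>0$ and $\theta'$, lies either in $\Gamma$ or within $Cr_i$ of the center of some $B_i$. The first alternative contradicts the choice of $Z$. The second confines $\zeta$ to a strip of width $O(r_i)$. If $\sum r_i$ is small, we conclude that $T_{ac}=+\infty$ and $T=0$ on a set of positive measure.

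We do not know whether the gap set can have positive measure under the hypotheses of Theorem 2.1 when $U$ is convex.
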